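# Spurious eigenvalues of Galerkin–Koornwinder approximations and the optimal control of delay equations from leading eigenmodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controls for a delay differential equation (DDE) can be designed by projecting its $N$-dimensional Galerkin–Koornwinder (GK) approximation onto the $k$ eigenmodes of largest real part. We ask how large $k$ must be for the value function to converge. The setting is a scalar DDE with a nonzero linear delay term, simple characteristic roots, bounded controls and a quadratic cost. We show that a fraction $\frac12-\frac1\pi$ of the GK eigenvalues form a spurious branch, which starts at $\operatorname{Re}s=-1/(2\tau)$ whatever the coefficients, $\tau$ being the delay. If $\liminf k/N<\frac12-\frac1\pi$ and zero is an equilibrium for the zero control, the value functions fail to converge for some smooth history. If $k/N$ has a limit in $[\frac12-\frac1\pi,\frac12+\frac1\pi)$, they converge for all $H^1$ histories, provided the nonlinearity is globally Lipschitz and free of the discrete delay. Below the threshold the limit follows an explicit staircase of modal truncations, as long as these have bounded solutions. We also determine the best growth rate of the GK semigroups that is uniform in $N$.

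## 1. Introduction

The state of a DDE is a function, so its optimal control is usually computed from a surrogate system of ordinary differential equations. The GK systems of [CGLW16] are convenient surrogates: they are orthogonal Galerkin projections with explicit coefficients. Chekroun, Kröner and Liu [CKL18] applied them to optimal control. To reach a dimension in which the Hamilton–Jacobi–Bellman equation can be solved, they added a second reduction. They ordered the GK eigenvalues by real part and projected onto the leading eigenvectors. For the Wright equation, two eigenvectors of the six-dimensional GK system gave a cost within about $1.5\%$ of the optimum. GK eigenmodes also underlie the reduced models of [CL24].

How many more leading eigenvectors are needed to remove such a remaining error? One would expect any $k\to\infty$ to suffice, since every characteristic root is a limit of GK eigenvalues. However, the ordering by real part depends on the spectrum in whole half-planes.

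For collocation schemes, convergence of eigenvalues on compact sets is well understood [BMV05]. The Legendre tau scheme is known to amount to Padé approximation [PM24]. The large eigenvalues of spectral discretizations of differential operators are studied in [Du87, KSWX22, BFLV26], and the occurrence of a fraction $2/\pi$ of accurate eigenvalues goes back to [WT88]. Spline schemes for DDEs can lose uniform exponential stability [KS89]. Expansions in exact eigenfunctions were applied to optimal control in [BM75]. We know of no earlier description of the GK spectrum in half-planes, or of its effect on projected systems.

In this article we give such a description (Theorem 3.1). It shows that the GK scheme preserves exponential stability uniformly in $N$, but never at a rate better than $1/(2\tau)$ (Corollary 3.1). The spurious modes contribute nothing to the outputs in the limit, yet they occupy the leading positions in the ordering. This produces the staircase of Theorem 4.1 and the threshold $\frac12-\frac1\pi\approx0.1817$ of Theorem 4.2. The threshold is necessary for locally Lipschitz nonlinearities vanishing at the origin, when the zero control is allowed. It is attained for globally Lipschitz nonlinearities that do not involve the discrete delay.

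Section 2 introduces the projected control problems. Section 3 analyzes the spectrum, and Section 4 the value functions. Section 5 treats the Wright equation, and Section 6 gives a remedy and lists the cases left open.

## 2. Optimal control of DDEs: projected GK approximations

### 2.1. The DDE as an evolution equation

With $m_t(\theta)=m(t+\theta)$, consider
$$\dot m(t)=Lm_t+F(\mathcal Cm_t)+u(t),\qquad \mathcal Cp=\Big(p(0),\,p(-\tau),\,\int_{-\tau}^0p\Big),\qquad Lp=(a,b,c)\cdot\mathcal Cp.\tag{2.1}$$
The GK scheme commutes with rescaling time, so **we take $\tau=1$**. In the original units, all eigenvalues below are divided by $\tau$. Unmarked integrals and norms refer to $L^2(-1,0)$.

Let $\mathcal H=L^2(-1,0)\times\mathbb R$ with the product inner product, $\mathcal W=H^1(-1,0)\times\mathbb R$, and $\mathbf e=(0,1)$. Spaces are complexified when needed. We identify $p\in H^1$ with $(p,p(0))$. These elements form the domain of the generator $\mathcal Ap=(p',Lp)$. For some $\sigma_0>0$,
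$$\operatorname{Re}\langle\mathcal Ap,p\rangle_{\mathcal H}=\tfrac12|p(0)|^2-\tfrac12|p(-1)|^2+\operatorname{Re}\big(Lp\,\overline{p(0)}\big)\le\sigma_0\|p\|_{\mathcal H}^2.\tag{2.2}$$
The eigenvalues of $\mathcal A$, called *roots*, are the zeros of
$$\Delta(s)=s-a-be^{-s}-c(1-e^{-s})/s.$$
We assume throughout that

- (i) $b\neq0$ and the roots are simple;
- (ii) $F:\mathbb R^3\to\mathbb R$ is locally Lipschitz;
- (iii) the controls are the measurable maps from $[0,T]$ to a bounded nonempty set $U\subset\mathbb R$.

We use two classical facts [BC63, Ch. 12]. First, the large roots form two conjugate infinite chains, the upper one satisfying
$$\operatorname{Im}\zeta_j=2\pi j+\text{const}+o(1),\qquad |be^{-\zeta_j}|=(1+o(1))|\zeta_j|.\tag{2.3}$$
Second, for each $r>0$,
$$|\Delta(s)|\gtrsim|s|+|e^{-s}|\quad\text{at distance at least }r\text{ from the roots.}\tag{2.4}$$

### 2.2. The projected control problems

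The first $N$ Koornwinder polynomials span the space $\mathcal H_N\subset\mathcal H$ of polynomials of degree less than $N$. Let $\Pi_N$ be the orthogonal projector onto $\mathcal H_N$, and let $\mathcal A_N=\Pi_N\mathcal A|_{\mathcal H_N}$. List the eigenvalues $\lambda_1,\dots,\lambda_N$ of $\mathcal A_N$ by decreasing real part. We only consider indices $k$ with $\operatorname{Re}\lambda_k>\operatorname{Re}\lambda_{k+1}$, so that no ties have to be broken.

Let $\mathcal P_{N,k}$ be the spectral projector for $\lambda_1,\dots,\lambda_k$. For initial data $\Phi=(\phi,m_0)$, the *projected GK system* is
$$\dot y=\mathcal A_Ny+\big(F(\mathcal Cy)+u\big)\mathcal P_{N,k}\Pi_N\mathbf e,\qquad y(0)=\mathcal P_{N,k}\Pi_N\Phi.\tag{2.5}$$
For a finite conjugation-invariant set $Z$ of roots, with spectral projector $\mathcal P_Z$, the *modal system* is
$$\dot y=\mathcal Ay+\big(F(\mathcal Cy)+u\big)\mathcal P_Z\mathbf e,\qquad y(0)=\mathcal P_Z\Phi.\tag{2.6}$$
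In both systems, $m$ denotes the first component of $\mathcal Cy$. The cost
$$\int_0^T\Big(\frac12m^2+\frac\mu2u^2\Big)dt,\qquad\mu>0,$$
is written $J$, $J_{N,k}$ and $J_Z$ for (2.1), (2.5) and (2.6) respectively. It is set to $+\infty$ if the solution blows up. The infima over $u$ are $v(\Phi)$, $v_{N,k}(\Phi)$ and $v_Z(\Phi)$.

## 3. The spectrum of GK approximations

We write $s=\sigma+i\omega$ and $\nu=N/\omega$. By symmetry we take $\omega\ge0$. Implied constants and $o(\cdot)$ terms are uniform in $s$ as $N\to\infty$. "Exponentially small" means $O(e^{-\delta N})$ for some $\delta>0$.

### 3.1. The characteristic function

Let $P_n$ be the Legendre polynomials on $[-1,0]$ with $P_n(0)=1$. Let $\pi_N$ be the $L^2$ projector onto polynomials of degree less than $N$. On these polynomials, evaluation at $0$ is represented in $L^2$ by
$$\chi=\sum_{n<N}(2n+1)P_n=\tfrac12(P_N+P_{N-1})',\qquad\|\chi\|=N.$$
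Put $\check p(\theta)=p(-1-\theta)$ and $Dp=p'-p(0)\chi$. Integration by parts gives
$$2\operatorname{Re}\int(Dp)\bar p=-|p(0)|^2-|p(-1)|^2,\qquad\int(Dp)\check q=\int\check p\,Dq.\tag{3.1}$$
Define
$$x_j=\frac{N(N+j-1)!}{j!\,(N-j)!},\qquad X(s)=\sum_{j=0}^Nx_js^{-j},\qquad Y(s)=\sum_{j=1}^N\frac jNx_js^{-j},$$
and
$$Q=s^NX,\qquad E=\frac1X,\qquad\rho=\frac YX,\qquad R(s)=\rho(-s)\frac{Q(-s)}{Q(s)}=(-1)^N\frac{Y(-s)}{X(s)}.$$
The relation $(j+1)x_{j+1}=(N^2-j^2)x_j$ yields
$$sX'=-NY,\qquad sY'=sY-NX.\tag{3.2}$$
Up to a constant, $Q$ is the numerator of the $[N/N-1]$ Padé approximant of $e^s$. Links of this kind are familiar for tau methods [PM24].

**Lemma 3.1.** *For $Q(s)\ne0$ and $\Phi=(\phi,m_0)\in\mathcal H$, let $p_s,q_s,g_s$ be the images of $\chi,\check\chi,\pi_N\phi$ under $(s-D)^{-1}$. Then*
$$\mathcal Cp_s=\big(1-E,\;R,\;(1-R)/s\big),\tag{3.3}$$
$$g_s(0)=\int\phi\check q_s,\qquad g_s(-1)=\int\phi\check p_s,\qquad s\int g_s=\int\phi-g_s(-1),\tag{3.4}$$
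$$2\sigma\|p_s\|^2=1-|E|^2-|R|^2,\qquad2\sigma\|q_s\|^2=1-|E|^2-|\rho|^2.\tag{3.5}$$
*Set*
$$\Delta_N=1+(s-a-1)(1-E)-bR-c\,\frac{1-R}s,\qquad\ell_s(\Phi)=m_0+Lg_s+(1-s)g_s(0).$$
*Then*
$$\det(s-\mathcal A_N)=\frac{Q\Delta_N}{1+N^2},\qquad(s-\mathcal A_N)^{-1}\Pi_N\Phi=g_s+\frac{\ell_s(\Phi)}{\Delta_N(s)}\,p_s.\tag{3.6}$$

*Proof.* From $P_n^{(j)}(0)=(n+j)!/(j!(n-j)!)$ and parity,
$$\chi^{(j-1)}(0)=x_j,\qquad\chi^{(j-1)}(-1)=(-1)^{N+j}jx_j/N.$$
The operator $s-D$ is a rank-one perturbation of $s-\partial$, whose inverse on polynomials is $\sum_j s^{-j-1}\partial^j$. Hence $\det(s-D)=Q$, $p_s=E(s-\partial)^{-1}\chi$, and $q_s(0)=(-1)^{N-1}\rho$. This gives the first two components of (3.3).

The symmetry in (3.1) gives the first two formulas of (3.4). Integrating the equation for $g_s$ gives the third. Taking $\phi=\chi$ completes (3.3), and taking $\phi=\check\chi$ gives $q_s(-1)=1-E$. Testing the equations for $p_s,q_s$ with $\bar p_s,\bar q_s$ then yields (3.5).

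Finally, $(s-\mathcal A_N)p=\Pi_N\Phi$ is equivalent to
$$(s-D)p=\pi_N\phi+\xi\chi,\qquad\xi=m_0+Lp+(1-s)p(0).\tag{3.7}$$
Indeed, (3.7) results from applying the Gram operator $p\mapsto p+p(0)\chi$, whose determinant is $1+N^2$. Since $\Delta_N=1+(s-1)p_s(0)-Lp_s$, the rank-one formulas give (3.6). ∎

### 3.2. Estimates near the imaginary axis

For $\nu>0$ define
$$h(\nu)=\frac{1-\sqrt{(1-4\nu^2)_+}}2,\qquad B(\nu)=\frac1{2h}\log\frac{1-h}{1-2h},\qquad I(\nu)=\int_0^\nu\frac{h(x)}{x^2}\,dx,$$
with $B=\infty$ for $\nu\ge\frac12$. The series $B=\frac12\sum_{n\ge1}(2^n-1)h^{n-1}/n$ shows that $B$ increases from $\frac12$ to $\infty$ on $(0,\frac12)$. The counterparts of $h$ and $B$ in dimension $N$ are
$$h_N=\operatorname{Re}\frac{X'}X(i\omega)=\operatorname{Re}\frac{Q'}Q(i\omega),\qquad B_N=\frac{\log|X(i\omega)|}{h_N}.$$

**Lemma 3.2.**

1. *On the imaginary axis, $|E|^2+|\rho|^2=1$, $|\rho|\le\min(1,2\nu)$ and $|Q|\ge N^N$.*
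2. *Uniformly in $\nu>0$, we have $h_N/h\to1$, $h_N\le\frac12+O(N^{-1/3})$, and $\min(B_N,M)\to\min(B,M)$ for each fixed $M$.*
3. *For each $\nu_1>\frac12$, $E(i\omega)$ is exponentially small on $\nu\ge\nu_1$.*
4. *Every zero $z$ of $Q$ satisfies $|z|\ge N$ and $\operatorname{Re}z\le-N^{1/3}/4$.*

*Proof.* On the axis put $W=|X|^2+|Y|^2$ and $Y\bar X=V_1-iV_2$, and let a dot denote $d/d\omega$. By (3.2), $\dot X=-\nu Y$ and $\dot Y=iY-\nu X$. Thus $|X|^2-|Y|^2$ is constant, and equals $1$ at infinity. Moreover,
$$\dot V_2=-V_1,\qquad\dot W=4\nu\dot V_2,\qquad\ddot V_2+V_2=\nu W,\qquad h_N=\nu V_2/|X|^2.$$
Write $W=\sum w_j\nu^{2j}$ and $V_2=\sum y_j\nu^{2j+1}$. Comparing coefficients gives $(j+1)w_{j+1}=2(2j+1)y_j$ and $y_j=(1-j^2/N^2)w_j$. Therefore
$$w_j=\binom{2j}j\prod_{l=0}^{j-1}\Big(1-\frac{l^2}{N^2}\Big),\qquad2|X|^2=1+W,\qquad(1+W)h_N=\sum_{j\ge1}\frac{j\,w_j\nu^{2j}}{2j-1}.\tag{3.8}$$
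This is a variant of the classical series for the squared modulus of a Hankel function.

(1) For $\nu<\frac12$ we have $W\le(1-4\nu^2)^{-1/2}$, so $|\rho|^2=\frac{W-1}{W+1}\le1-W^{-2}\le4\nu^2$. Also, $|Q(i\omega)|^2$ is a polynomial in $\omega^2$ with positive coefficients, and $Q(0)=(2N-1)!/(N-1)!\ge N^N$.

(2) Fix $\nu_0<\frac12$. On $(0,\nu_0]$, dominated convergence in (3.8) gives $W\to1/(1-2h)$, $h_N/h\to1$ and $B_N\to B$ uniformly. Here we use $\nu^2=h(1-h)$. For all $\nu$,
$$(1+W)(2h_N-1)=\sum_{j\ge1}\frac{w_j\nu^{2j}}{2j-1}-2.$$
For $\nu\le\frac12$ the sum is at most $\sum_{j\ge1}\binom{2j}j4^{-j}/(2j-1)=1$, so $h_N<\frac12$.

For $\nu>\frac12$, the number $2h_N-1$ is at most the mean of the nonincreasing sequence $1/|2j-1|$, $j\ge0$, under the weights $w_j\nu^{2j}/W$. This mean is nonincreasing in $\nu$. Hence, for all $\nu$,
$$-2/W(\nu)\le2h_N-1\le2/W(\tfrac12).$$
The terms with $j\le N^{2/3}$ give $W(\frac12)\gtrsim N^{1/3}$. For $\nu\ge\nu_0$ we have $W(\nu)\ge W(\nu_0)$, and the limit of $W(\nu_0)$ is arbitrarily large when $\nu_0$ is near $\frac12$. This proves (2).

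(3) For $j=\lfloor\delta N\rfloor$ with $\delta$ small, $w_j\nu^{2j}\ge[4\nu_1^2(1-\delta^2)]^j/(2j+1)$ grows exponentially.

(4) Saff and Varga [SV76] proved that the numerator of the $[n/l]$ Padé approximant of $e^z$ has no zero $x+iy$ with $y^2\le4(l+1)(x+l+1)$ and $x>-(l+1)$. For $l=N-1$ this gives $|z|\ge2N+\operatorname{Re}z$, and hence $|z|\ge N$.

Next, $2X(s)X(-s)=1+W$ with $\nu^2=-N^2/s^2$. Distinguishing whether or not $j\ge N^{2/3}/2$, we find
$$\frac{w_{j+1}}{w_j}=4\Big(1-\frac1{2j+2}\Big)\Big(1-\frac{j^2}{N^2}\Big)\le4\Big(1-\frac{N^{-2/3}}4\Big).$$
By the Eneström–Kakeya theorem, the zeros of a polynomial with positive coefficients $c_j$ have modulus at least $\min c_j/c_{j+1}$. Applied to $1+W$ in the variable $\nu^2$, it gives $|z|\le2N-N^{1/3}/4$. So $\operatorname{Re}z\le|z|-2N\le-N^{1/3}/4$. ∎

**Lemma 3.3.** *Let $|\sigma|\le2\log N$. Then $|Q(-s)/Q(s)|=(1+o(1))e^{-2\sigma h_N}$. In addition:*

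1. *If $\omega\ge N/3$, then $h_N\asymp\nu^2$, $|\rho(s)|\lesssim\nu$, and*
$$\frac{X'}X(s)=O(\nu^2),\qquad\operatorname{Re}\frac{X'}X(s)=h_N+o(\nu^2),$$
$$|R|\le(1+o(1))\min(1,2\nu)\,e^{-2\sigma h_N},\qquad R'=-2h_NR+o(\nu e^{-2\sigma h_N}).$$
2. *If $\omega\le2\eta'N$ with $\eta'<1$ fixed, then $\rho$ is bounded, while $E$, $\sup_\theta|p_s(\theta)-e^{s\theta}|$ and $\Delta_N-\Delta$ are exponentially small.*

*Proof.* We have $h_N=\sum_z|\operatorname{Re}z|/|i\omega-z|^2$, summed over the zeros of $Q$. By Lemma 3.2(4),
$$|(Q'/Q)'(s)|\le4\sum_z|i\omega-z|^{-2}\le16N^{-1/3}h_N.$$
So $Q(-s)/Q(s)$ has logarithmic derivative $-2h_N+O(N^{-1/4}h_N)$. It has modulus one on the axis, which proves the first claim.

(1) The same bound gives $(X'/X)'=(Q'/Q)'+N/s^2=O(N^{-1/3}\nu^2)$. On the axis, $|X'/X|=\nu|\rho|\le2\nu^2$. This proves the claims on $X'/X$. Since $\rho=-sX'/(NX)$, we get $\rho'=O(N^{-1/3}\nu)$, and so $\rho(s)=\rho(i\omega)+o(\nu)$. The claims on $R$ follow from its definition.

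(2) For $\omega\ge N/3$, the claims on $E$ and $\rho$ follow from (1) and Lemma 3.2(3). Otherwise $|s|\le N/2$. On that disc $|Q'/Q|\le2$, so $|\rho|=|1-sQ'/(NQ)|\le2$. Also $|Q(s)|\ge N^{-4}|Q(i\omega)|$, so $|E|\le N^42^{-N}$. Finally, $sp_s-p_s'=E\chi$ gives
$$p_s(\theta)=(1-E)e^{s\theta}+E\int_\theta^0e^{s(\theta-x)}\chi(x)\,dx,$$
which implies the remaining claims. ∎

### 3.3. Genuine and spurious eigenvalues

Define $\kappa(\beta)=0$ for $\beta\le\frac12$, and $\kappa(B(\nu))=I(\nu)/\pi$ for $0<\nu<\frac12$. Evaluating the integral gives
$$\boxed{\ \beta=\frac1{2h}\log\frac{1-h}{1-2h},\qquad\kappa(\beta)=\frac1\pi\Big(\arccos(1-2h)-\sqrt{\frac h{1-h}}\Big),\qquad0<h<\frac12.\ }$$
Thus $\kappa$ is continuous, and it increases strictly on $[\frac12,\infty)$ from $0$ towards
$$\kappa_*=\frac12-\frac1\pi.$$

**Theorem 3.1.** *Fix $0<\eta<1$ and let $\gamma_N=\log(2\eta N/|b|)$. For large $N$, the eigenvalues of $\mathcal A_N$ with $\operatorname{Re}\lambda\ge-\gamma_N$ are simple and of two kinds.*

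1. *There are $(2\eta/\pi+o(1))N$ **genuine** eigenvalues. They satisfy $|\operatorname{Im}\lambda|\le(2\eta+o(1))N$ and lie within $o(1)$ of pairwise distinct roots. Every fixed root is approached.*
2. *There are $(\kappa_*+o(1))N$ **spurious** eigenvalues. They satisfy $(2-o(1))N\le|\operatorname{Im}\lambda|\lesssim N^2$. For each fixed $\beta$, the number of them with $\operatorname{Re}\lambda>-\beta$ is $(\kappa(\beta)+o(1))N$, and these obey*
$$\operatorname{Re}\lambda=-B\big(N/|\operatorname{Im}\lambda|\big)+o(1).$$

*Proof.* By (2.2), (3.6) and Lemma 3.2(4), we must find the zeros of $\Delta_N$ with $-\gamma_N\le\sigma\le\sigma_0$. Fix $\eta'$ with $\max(\eta,\frac12)<\eta'<1$.

*Step 1: the region $|\omega|\le2\eta'N$.* Apply Lemma 3.3(2), (2.4) and Rouché's theorem on discs of arbitrarily small fixed radius $r$ about the roots. By (2.3), the roots with real part at least $-\gamma_N\pm r$ have modulus at most $(2\eta e^{\mp r}+o(1))N$, and there are $(2\eta e^{\mp r}/\pi+o(1))N$ of them. This proves (1).

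*Step 2: a univalent phase.* Let $\Omega=\{-\gamma_N\le\sigma\le\sigma_0,\ \omega\ge2\eta'N\}$, where $\nu<1$. Write
$$\Delta_N=(s-a-1)(1+\varepsilon-E),\qquad\varepsilon=\frac{1-c/s}{s-a-1}-\frac{(b-c/s)R}{s-a-1}.$$
Lemma 3.2(2) gives $e^{-2\sigma h_N}\le(1+o(1))2\eta N/|b|$ on $\Omega$. Lemma 3.3(1) then yields
$$|R|\lesssim N\nu,\qquad|\varepsilon|\le\frac\eta{\eta'}+o(1),\qquad|\varepsilon|\lesssim\frac1\omega+\nu^2,\qquad\varepsilon'=-2h_N\varepsilon+o(\nu^2).\tag{3.9}$$
Let $\Psi=\log X+\log(1+\varepsilon)$, with the branches that vanish as $\omega\to\infty$. Then
$$\Delta_N=(s-a-1)(1+\varepsilon)(1-e^{-\Psi}),\tag{3.10}$$
and
$$\operatorname{Re}\Psi'=h_N\operatorname{Re}\frac{1-\varepsilon}{1+\varepsilon}+o(\nu^2)\gtrsim\nu^2,\qquad|\Psi'|\lesssim\nu^2.$$
Since $\Omega$ is convex, $\Psi$ is injective. The eigenvalues in $\Omega$ are the solutions of $\Psi\in2\pi i\mathbb Z$. They are simple, and their mutual distances are bounded below.

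*Step 3: counting.* Since $\frac d{d\omega}\arg X(i\omega)=h_N$ and $I(\nu)\asymp\nu$,
$$\operatorname{Im}\Psi=-\int_\omega^\infty h_N\,d\omega'+O\Big(\nu^2\log N+\frac1\omega\Big)=-(1+o(1))NI(\nu).\tag{3.11}$$
By injectivity, at most $(1+o(1))NI(\nu_0)/(2\pi)$ eigenvalues in $\Omega$ have $\nu\le\nu_0$.

For bounded $\sigma$ we have $|R|\lesssim\nu$, so $\log|1+\varepsilon|=O(\omega^{-2}+\nu/\omega)=o(\nu^2)$. Hence
$$\operatorname{Re}\Psi=h_N\big(\sigma+B_N+o(1)\big)\qquad(\sigma\text{ bounded}).\tag{3.12}$$
With Lemma 3.2(2), this gives the formula for $\operatorname{Re}\lambda$. Counting conjugates as well, it also gives the upper bound $(\kappa(\beta)+o(1))N$.

Conversely, let $B(\nu_0)<\beta$. For each $\nu\le\nu_0$, $\operatorname{Re}\Psi$ is increasing in $\sigma$ and vanishes at exactly one $\sigma\in(-\beta,0)$. These points form a continuous curve. By (3.11), $\operatorname{Im}\Psi$ passes along it from $-(1+o(1))NI(\nu_0)$ to $0$. This gives the matching lower bound.

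At any eigenvalue in $\Omega$, $|E|=|1+\varepsilon|\gtrsim1$. Lemma 3.3(2) therefore forces $\nu\le\frac12+o(1)$, and the total number is at most $(\kappa_*+o(1))N$. Letting $\beta\to\infty$ gives equality. Finally, (3.11) forces $\operatorname{Im}\Psi\le-2\pi$ at an eigenvalue, so $N\nu\gtrsim1$, that is, $\omega\lesssim N^2$. ∎

The last bound says that $1/\omega\lesssim\nu^2$. Hence, at each spurious eigenvalue,
$$|E-1|\lesssim\nu^2,\qquad|R|\lesssim N\nu,\qquad|\rho|\lesssim\nu,\qquad|\Delta_N'|\asymp N\nu.\tag{3.13}$$

**Corollary 3.1.** *Let $\alpha_0$ be the largest real part of a root, and $\alpha_*=\max(\alpha_0,-\frac12)$. The spectral abscissa of $\mathcal A_N$ tends to $\alpha_*$. For each $\alpha>\alpha_*$ there is $C$ such that $\|e^{t\mathcal A_N}\|_{\mathcal L(\mathcal H_N)}\le Ce^{\alpha t}$ for all $t\ge0$ and all large $N$. No such bound holds for $\alpha<\alpha_*$.*

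*Proof.* Only the semigroup bound does not follow directly from Theorem 3.1. We may assume $\alpha\ne0$ and, enlarging $\sigma_0$, that $\alpha<\sigma_0$. We work on the line $\sigma=\alpha$.

First, $\|(s-D)^{-1}\|\lesssim1$. For $\alpha>0$ this follows from (3.1). For $\alpha<0$, (3.1) shows that $\Theta=(s-D)(-\bar s-D)^{-1}$ is a contraction. All its singular values are at most $1$, so
$$\|\mathrm{Id}-2\alpha(s-D)^{-1}\|=\|\Theta^{-1}\|\le|\det\Theta|^{-1}=|Q(-s)/Q(s)|\lesssim1.$$

Put $\bar\nu=\min(1,\nu)$. Lemmas 3.2 and 3.3 give $|E|^2=1+O(\bar\nu^2)$ and $|R|+|\rho|\lesssim\bar\nu$. By (3.5) and (3.4), $\|p_s\|+\|q_s\|\lesssim\bar\nu$ and $|\ell_s(\Phi)|\lesssim|s|\bar\nu\|\Phi\|_{\mathcal H}$. Also $|\Delta_N|\gtrsim|s|\bar\nu^2$. This follows from (3.10) and (3.12) in $\Omega$, and from (2.4) and Lemma 3.3(2) outside $\Omega$.

The coefficient $\xi=\ell_s(\Phi)/\Delta_N$ is thus $O(\|\Phi\|_{\mathcal H}/\bar\nu)$. So $p=g_s+\xi p_s$ satisfies $\|p\|+|p(-1)|\lesssim\|\Phi\|_{\mathcal H}$. The same bound for $p(0)$ follows from (3.3)–(3.4) if $\omega\le N$, and from the formula for $\xi$ in (3.7) otherwise.

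By the maximum principle, the resolvents of $\mathcal A_N$ are uniformly bounded on $\sigma\ge\alpha$ for $N\ge N_0$. By (2.2), $\bigoplus_{N\ge N_0}(\mathcal A_N-\alpha)$ generates a $C_0$-semigroup on a Hilbert space. The Gearhart–Prüss theorem [Pr84] states that such a semigroup is exponentially stable if the resolvent is bounded on the right half-plane. ∎

## 4. Value functions of projected GK systems

### 4.1. Convergence of the outputs

Fix $\Phi\in\mathcal W$; constants may now depend on $\Phi$ and $T$. For an eigenvalue $\lambda$ covered by Theorem 3.1, with spectral projector $\mathcal P_\lambda$, put
$$r_\lambda=\mathcal C\mathcal P_\lambda\Pi_N\Phi=\frac{\ell_\lambda(\Phi)}{\Delta_N'(\lambda)}\,\mathcal Cp_\lambda\in\mathbb C^3,\qquad d_\lambda=\min(1+|\lambda|,N).$$
For a root $\zeta$, put $r^\infty_\zeta=\mathcal C\mathcal P_{\{\zeta\}}\Phi$.

**Lemma 4.1.**

1. *If $\lambda$ tends to a fixed root $\zeta$, then $r_\lambda\to r^\infty_\zeta$.*
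2. *The first and third components of $r_\lambda$ are $O(1/d_\lambda)$.*
3. *For spurious $\lambda$ in a fixed right half-plane, all components are $O(1/N)$.*

*Proof.* (1) The exact resolvent is
$$(s-\mathcal A)^{-1}\Phi=g^\infty_s+\frac{m_0+Lg^\infty_s}{\Delta(s)}\,e^{s\theta},\qquad g_s^\infty(\theta)=\int_\theta^0e^{s(\theta-x)}\phi(x)\,dx.\tag{4.1}$$
Let $s$ stay in a compact set. Solve $sg_s-g_s'=\pi_N\phi-g_s(0)\chi$ by variation of constants. Since $\chi$ has a primitive bounded by $1$, we obtain $g_s=g_s^\infty+o(1)+O(|g_s(0)|)$ uniformly on $[-1,0]$. Testing the same equation with $P_{N-1}$ gives
$$|g_s(0)|\le(2N-1)^{-1/2}\|\phi-sg_s\|.$$
So $g_s\to g_s^\infty$ uniformly, and (1) follows from Lemma 3.3(2).

(2) and (3). In view of (1), we may take $|\lambda|$ large, and then $\operatorname{Re}\lambda\le-\frac14$. At genuine eigenvalues, Lemma 3.3(2), Cauchy's estimate and (2.3) give
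$$|E|+|\rho|\lesssim1,\qquad|R|\asymp|\Delta_N'|\asymp|\lambda|\asymp d_\lambda.$$
At spurious eigenvalues we have (3.13). In both cases, (3.5) gives $\|p_\lambda\|\lesssim d_\lambda$ and $\|q_\lambda\|\lesssim d_\lambda/|\lambda|$. By (3.4),
$$|\ell_\lambda(f,x)|\lesssim|x|+d_\lambda\|f\|\qquad\text{for all }(f,x)\in\mathcal H.$$

By standard polynomial approximation [CQ82], there is $\psi\in\mathcal H_N$ with $\|\psi\|_{H^1}\lesssim1$ and $\|\phi-\psi\|\lesssim1/N$. Since $\mathcal P_\lambda\mathcal A_N=\lambda\mathcal P_\lambda$,
$$\ell_\lambda(\Phi)=\ell_\lambda\big(\phi-\psi,\,m_0-\psi(0)\big)+\lambda^{-1}\ell_\lambda(\psi',L\psi)=O(1).$$

By (3.3), the first and third components of $\mathcal Cp_\lambda$ are $O(1)$ at genuine eigenvalues and $O(\nu)$ at spurious ones. In case (3), the second component $R$ is also $O(\nu)$, by Lemma 3.3(1). Dividing by $\Delta_N'(\lambda)$ completes the proof. ∎

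Let $\Lambda_N$ be a conjugation-invariant set of eigenvalues with $\operatorname{Re}\lambda\ge-\gamma_N$. Define
$$f_N^\Phi(t)=\sum_{\lambda\in\Lambda_N}r_\lambda e^{\lambda t},\qquad f_Z^\Phi(t)=\sum_{\zeta\in Z}r_\zeta^\infty e^{\zeta t}.$$
Let $f^\Phi(t)=\mathcal Cm_t$, where $m$ solves (2.1) with $F=0$, $u=0$ and data $\Phi$.

**Lemma 4.2.**

1. *Suppose that $\Lambda_N$ lies in a fixed right half-plane and that its genuine elements correspond to a fixed set $Z$. Then $f_N^\Phi$ is uniformly bounded on $[0,T]$ and tends to $f_Z^\Phi$ in $L^2(0,T)$.*
2. *Suppose that each root is eventually represented in $\Lambda_N$. Then the first and third components of $f_N^\Phi$ tend to those of $f^\Phi$ in $L^2(0,T)$.*

*Proof.* For exponents with real part at most $\sigma_0$,
$$\Big\|\sum c_\lambda e^{\lambda t}\Big\|_{L^2(0,T)}^2\lesssim\sum_{\lambda,\lambda'}\frac{|c_\lambda||c_{\lambda'}|}{1+|\operatorname{Im}(\lambda-\lambda')|}.\tag{4.2}$$
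There are at most $N$ spurious eigenvalues. They are uniformly separated and lie in a strip of width $O(\log N)$. Hence any spurious sum with coefficients $O(1/N)$ is uniformly bounded and has squared norm $O(N^{-1}\log^2N)$. With Lemma 4.1, this proves (1) and disposes of the spurious terms in (2).

From now on consider only the first and third components. By (2.3), (4.2) and Lemma 4.1(2), the genuine terms with $|\lambda|\ge M$ have a sum of squared norm
$$\lesssim\sum_{j,l\gtrsim M}\frac1{jl(1+|j-l|)}\lesssim\frac{\log M}M,$$
uniformly in $N$. The same bound holds for the terms $r_\zeta^\infty e^{\zeta t}$. By Lemma 4.1(1), $f_N^\Phi$ therefore tends in $L^2$ to $\sum_\zeta r^\infty_\zeta e^{\zeta t}$.

We identify this sum by the classical contour argument [BC63]. The Laplace transform of $f^\Phi$ is $\hat f=\mathcal C(s-\mathcal A)^{-1}\Phi$. By (2.3), there are circles $|s|=M_n\to\infty$ that keep a fixed distance from the roots. Consider their arcs in $\sigma\le\sigma_0+1$. Integration by parts gives $|g_s^\infty|\lesssim(1+|e^{-s}|)/|s|$ there. So (2.4) and (4.1) give $\hat f_1=O(1/|s|)$. The identities
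$$(s-a)\hat f_1-m_0=b\hat f_2+c\hat f_3,\qquad s\hat f_3=\int\phi+\hat f_1-\hat f_2$$
give $(bs-c)\hat f_3=O(1)$, so $\hat f_3=O(1/|s|)$ too.

By Jordan's lemma, the integrals of $e^{st}\hat f_1$ and $e^{st}\hat f_3$ over the arcs tend to zero for $t>0$. By Plancherel's theorem, the truncated inversion integrals on $\sigma=\sigma_0+1$ tend to $f^\Phi$ in $L^2(0,T)$. The residue theorem concludes the proof. ∎

### 4.2. The staircase and the threshold

Let $n_N(\beta)$ be the number of eigenvalues with $\operatorname{Re}\lambda>-\beta$. Theorem 3.1 gives $n_N(\beta)/N\to\kappa(\beta)$. Cutting the spectrum at $-\beta$ or at $-\gamma_N$, and using a diagonal argument, shows that every number in $[0,\frac12+\frac1\pi)$ is the limit of $k_N/N$ for some allowed indices $k_N$.

**Theorem 4.1.** *Let $\beta\ge\frac12$ be such that no root has real part $-\beta$, and let $Z$ be the set of roots with real part greater than $-\beta$. Suppose that $k_N\ge\#Z$ and $k_N/N\to\kappa(\beta)$. Let $\Phi\in\mathcal W$ be such that the solutions of (2.6) exist on $[0,T]$ and are bounded uniformly in $u$. Then*
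$$\sup_u|J_{N,k_N}(\Phi,u)-J_Z(\Phi,u)|\to0,\qquad\text{and hence}\qquad v_{N,k_N}(\Phi)\to v_Z(\Phi).$$

Thus a system of dimension about $\kappa(\beta)N$ behaves like one of fixed dimension $\#Z$. The limit system changes only when $\lim k_N/N$ crosses one of the numbers $\kappa(-\operatorname{Re}\zeta)$, and these accumulate at $\kappa_*$.

*Proof.* Choose $\delta>0$ so that no root has real part within $2\delta$ of $-\beta$. For large $N$,
$$n_N(\beta-\delta)\le k_N\le n_N(\beta+\delta).$$
This follows from the strict monotonicity of $\kappa$ on $[\frac12,\infty)$, except for the lower bound when $\beta=\frac12$. In that case $n_N(\beta-\delta)=\#Z$. So Lemma 4.2(1) applies to $\Lambda_N=\{\lambda_1,\dots,\lambda_{k_N}\}$, for both $\Phi$ and $\mathbf e$.

Let $z_N$ and $z$ be the outputs $\mathcal Cy$ of (2.5) and (2.6). Variation of constants gives
$$z_N=f_N^\Phi+f_N^{\mathbf e}*(F(z_N)+u),\qquad z=f_Z^\Phi+f_Z^{\mathbf e}*(F(z)+u).$$
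Suppose first that $F$ is globally Lipschitz, and put $w=(z_N-f_N^\Phi)-(z-f_Z^\Phi)$. By the Cauchy–Schwarz inequality, uniformly in $u$,
$$|w(t)|^2\lesssim\|f_N^{\mathbf e}-f_Z^{\mathbf e}\|_{L^2(0,T)}^2+\|f_N^\Phi-f_Z^\Phi\|_{L^2(0,T)}^2+\int_0^t|w|^2.\tag{4.3}$$
Gronwall's lemma gives $w\to0$ uniformly in $t$ and $u$. Hence $z_N\to z$ in $L^2(0,T)$, and the costs converge, uniformly in $u$.

For locally Lipschitz $F$, replace $F$ by a globally Lipschitz function that agrees with it on the ball of radius $1+\sup|f_N^\Phi|+\sup|f_Z^\Phi|+\sup|z|$. The suprema are over $N$, $t$ and $u$. Since $w\to0$ uniformly, the modified $z_N$ stays in this ball for large $N$. It is therefore the output of the original system. ∎

**Theorem 4.2.**

1. *Suppose that $F(0)=0$, $0\in U$ and*
$$\liminf k_N/N<\tfrac12-\tfrac1\pi.$$
*Then there are smooth $\Phi\in D(\mathcal A)$, of arbitrarily small norm, with $\liminf v_{N,k_N}(\Phi)=0<v(\Phi)$.*

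2. *Suppose that $F$ is globally Lipschitz and independent of its second argument, and that*
$$\tfrac12-\tfrac1\pi\le\liminf k_N/N\le\limsup k_N/N<\tfrac12+\tfrac1\pi.$$
*Then $\sup_u|J_{N,k_N}(\Phi,u)-J(\Phi,u)|\to0$ for every $\Phi\in\mathcal W$. In particular $v_{N,k_N}(\Phi)\to v(\Phi)$, and controls that are optimal up to $o(1)$ for (2.5) are optimal up to $o(1)$ for the DDE.*

*Proof.* (1) For some $\beta$ we have $k_N\le n_N(\beta)$ along a subsequence. Along a further subsequence, the retained genuine eigenvalues correspond to a fixed finite set $Z$. Choose a root $\zeta\notin Z$, and let $\Phi=\delta\operatorname{Re}(e^{\zeta\theta},1)$ with $\delta>0$.

Then $\mathcal P_Z\Phi=0$, so the solution of (2.6) with $u=0$ vanishes. Lemma 4.2(1) and the proof of Theorem 4.1, applied to this single control, give $J_{N,k_N}(\Phi,0)\to0$ along the subsequence. For the DDE, $m(0)=\delta$ and $U$ is bounded. So $m\ge\delta/2$ on a time interval independent of $u$, and $v(\Phi)>0$.

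(2) Choose $\eta<1$ with $\limsup k_N/N<\kappa_*+2\eta/\pi$. By Theorem 3.1, the retained eigenvalues satisfy $\operatorname{Re}\lambda\ge-\gamma_N$ for large $N$. For each fixed $\beta$ we have $\kappa(\beta)<\kappa_*$, so eventually $k_N\ge n_N(\beta)$. Thus Lemma 4.2(2) applies, to both $\Phi$ and $\mathbf e$.

The output of the DDE solves $z=f^\Phi+f^{\mathbf e}*(F(z)+u)$. Only its first and third components enter $F$ and the cost. Estimate (4.3) for these components, with $f$ in place of $f_Z$, gives the result. ∎

## 5. Application to the Wright equation

The example of [CKL18] is $\dot m=-m(t-\tau)(1+m)+u$ with $\tau=1.58$. After rescaling, $a=c=0$, $b=-\tau$ and $F(z)=-\tau z_1z_2$. The decimals in this section are rounded evaluations of explicit formulas.

For $N=2$, (3.6) gives the characteristic polynomial $5s^2+(6-2\tau)s+6\tau$, up to a constant. Its zeros, divided by $\tau$, are $-0.180\pm0.853i$, as reported in [CKL18].

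The roots are simple, and the first two pairs are
$$\zeta_{1,2}\approx0.004\pm1.573i,\qquad\zeta_{3,4}\approx-1.598\pm7.648i.$$
The second pair lies to the left of $-\frac12$. Hence, for every fixed $j\ge3$, the eigenvalue $\lambda_j$ is spurious once $N$ is large. The first step of the staircase is at
$$\kappa_1=\kappa(-\operatorname{Re}\zeta_3)\approx0.1786.$$

Suppose that $k_N\ge2$ and $\limsup k_N/N<\kappa_1$. Theorem 4.1, applied along subsequences, gives
$$v_{N,k_N}(\Phi)\to v_{\{\zeta_1,\zeta_2\}}(\Phi)$$
for every $\Phi\in\mathcal W$ whose planar modal solutions are uniformly bounded on $[0,T]$. This holds, for instance, when $\Phi$ and $U$ are small.

In the limit, keeping the leading $17\%$ of the eigenvectors therefore gives exactly the value obtained by keeping two. All further steps of the staircase lie between $\kappa_1\approx0.1786$ and $\kappa_*\approx0.1817$.

## 6. Concluding remarks

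The threshold comes from the ordering, and Theorem 3.1 shows how to avoid it. Discard the eigenvalues with $|\operatorname{Im}\lambda|>N/\tau$, and only then order the rest by real part. If $k_N\to\infty$ and $k_N\le N/4$, Lemma 4.2(2) applies with $\eta=0.45$. For the nonlinearities of Theorem 4.2(2), the value functions then converge however slowly $k_N$ grows.

Two cases are not treated here. Ratios $k_N/N$ with limit at least $\frac12+\frac1\pi$ involve eigenvalues beyond the half-planes of Theorem 3.1. For nonlinearities that contain the discrete delay, such as Wright's, we have proved the staircase and the failure below $\kappa_*$, but we make no convergence claim at or above $\kappa_*$.
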